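# Pseudo-Points Can Stop Noise-Free Bayesian Optimization from Converging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization with pseudo-points (BO-PP) copies each observed value to a nearby unevaluated point before updating the Gaussian process (GP). We ask whether sufficiently close copies are harmless when evaluations are exact, and answer the question on an interval. For the squared exponential kernel and the half-integer Matérn kernels with $\nu\ge5/2$, they are not. With one close copy per observation, the upper confidence bound (UCB) and probability of improvement (PI) rules stay a positive distance from the maximizer of *every* unimodal objective with a nondegenerate interior peak, unless they hit it exactly. The cumulative regret is then linear, even on objectives where UCB alone has bounded regret. The threshold is sharp within this family: bounded regret survives at $\nu=3/2$. Moreover, $\nu-1/2$ copies per observation restore convergence. The main tool is a Chebyshev–Markov–Stieltjes inequality for GP prediction weights.

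## 1 Introduction

Consider the problem of finding $x^*\in\arg\max_{x\in\mathcal X}f(x)$ when each evaluation of $f$ is costly. Bayesian optimization (BO) fits a GP to the observed values and evaluates $f$ where an acquisition function is largest. Standard acquisition functions are PI [11], expected improvement (EI) [8] and UCB [18].

Many objectives, such as deterministic simulators, are evaluated exactly. BO then has strong guarantees [3, 4, 19]. On the reproducing kernel Hilbert space (RKHS) in dimension $d$, Iwazaki [7] proved that UCB has *bounded* cumulative regret for the squared exponential (SE) kernel and for Matérn kernels with $\nu>d$. Liu [12] recently added the case $\nu=d$. On the negative side, Yarotsky [21] constructed smooth objectives on which EI misses the optimum. EI can also have linear cumulative regret after finding the optimum [12, 20].

Another line of work gives the GP data that were never observed. Examples are the constant liar heuristic for batches [6, 13] and virtual derivative signs at the boundary [17]. In the BO-PP framework of Qian, Xiong and Xue [15], observed values are copied to pseudo-points at a distance $\tau$. For a Lipschitz objective, each copy is wrong by only $O(\tau)$. However, their regret bound contains a factor $\tau/\sigma^2$, where $\sigma^2$ is the noise variance, so it says nothing about exact evaluations.

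In this paper, we ask: *with exact evaluations, does BO-PP converge if the pseudo-points are close enough to their originals?* There is reason for doubt. Two nearby points with equal values tell the GP that the slope between them is zero. Thus, as $\tau\to0$, a smooth GP does not return to ordinary interpolation. It tends to a kernel version of Hermite–Fejér interpolation [5], which matches the observed values with zero derivatives.

We work on an interval, with one pseudo-point per observation as in the experiments of [15]. We obtain three results.

- **Failure.** For SE and for Matérn $\nu=5/2,7/2,\dots$, close pseudo-points make UCB and PI fail on every unimodal objective with a nondegenerate interior peak (Theorem 1). Without unimodality, the evaluated points still cannot converge to the maximizer. Unlike [21], this needs no special objective or initial design. It also holds almost surely under the GP prior (Corollary 1).
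- **A speed limit.** For SE, after a bounded number of evaluations, the distance to the maximizer falls by at most $\tau$ per iteration (Theorem 2). This also covers EI.
- **Sharpness and a remedy.** For $\nu=3/2$, bounded regret is retained. For every half-integer $\nu\ge3/2$, using $\nu-1/2$ pseudo-points per observation restores convergence (Theorem 3).

Sections 2 and 3 give the background and the algorithm. Section 4 proves the negative results, Section 5 proves the positive ones, and Section 6 concludes.

## 2 Background

Throughout, $\mathcal X=[0,1]$.

### 2.1 GPs

The prior has mean zero and a fixed kernel $k(x,x')=\kappa(x-x')$ with $\kappa(0)=1$. Let $\mathcal H$ be its RKHS on $\mathbb R$, with norm $\|\cdot\|$. We use the following standard facts.

*SE kernel.* Here $\kappa(z)=e^{-z^2/(2\ell^2)}$. The functions $\kappa(z)z^j/(\ell^j\sqrt{j!})$ are orthonormal in $\mathcal H$. Every $g\in\mathcal H$ satisfies
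$$\sup|g^{(N)}|\le\|g\|\,|\kappa^{(2N)}(0)|^{1/2}\le\|g\|(\sqrt2/\ell)^N\sqrt{N!}.\tag{1}$$

*Matérn kernel.* We take $\nu=s-1/2$ with an integer $s\ge2$. The Fourier transform of $\kappa$ is proportional to $(1+\ell^2\omega^2)^{-s}$, so $\kappa/\int\kappa$ is a convolution of $2s$ one-sided exponential densities. Also $\mathcal H=H^s(\mathbb R)$, with
$$\langle g_1,g_2\rangle=\sum_{j=0}^sc_j\int g_1^{(j)}g_2^{(j)},\qquad c_j>0.\tag{2}$$

Suppose that the GP is conditioned, without noise, on labels $\hat y(z)$ at a set $Z\subset[0,1]$ of $N$ points. The posterior mean is $\hat\mu(x)=\sum_{z\in Z}w_z\hat y(z)$, with weights
$$(w_z)_z=[k(z,z')]_{z,z'}^{-1}\,[k(z,x)]_z.$$
For a fixed $x\notin Z$, define
$$\Lambda g=g(x)-\sum_zw_zg(z),\qquad h(p)=\Lambda k(\cdot,p),\qquad E=\frac{\int_{\mathbb R}|h|}{\int_{\mathbb R}\kappa}.$$
The function $h$ is the posterior covariance with $x$, and it vanishes on $Z$. Writing $\hat\sigma^2(x)>0$ for the posterior variance, we have
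$$h(x)=\|h\|^2=\hat\sigma^2(x),\qquad|\Lambda g|\le\|g\|\,\hat\sigma(x),\qquad|\Lambda1|\le E.\tag{3}$$

### 2.2 Acquisition Functions

Let $y^+$ be the best observed value and $\xi=(\hat\mu(x)-y^+)/\hat\sigma(x)$. With $\Phi$ and $\phi$ the standard normal distribution function and density,
$$\mathrm{PI}(x)=\Phi(\xi),\qquad\mathrm{EI}(x)=\hat\sigma(x)\big(\xi\Phi(\xi)+\phi(\xi)\big),\qquad\mathrm{UCB}(x)=\hat\mu(x)+\beta_t^{1/2}\hat\sigma(x),$$
where $\beta_t>0$. PI and EI are maximized over $x\notin Z$. For exact evaluations, the usual choice of $\beta_t$ is a constant that is at least $\|f\|^2$ [7, 12].

### 2.3 Regrets

The instantaneous, simple and cumulative regrets are
$$r_t=f(x^*)-f(x_t),\qquad S_T=\min_{t\le T}r_t,\qquad R_T=\sum_{t\le T}r_t.$$
We also write $\rho_t=\min_{i\le t}|x_i-x^*|$.

## 3 BO-PP with Exact Evaluations

Algorithm 1 is BO-PP [15] with $\sigma=0$ and one pseudo-point per observation. The placement of the pseudo-points may be random or deterministic, and may change in every iteration.

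> **Algorithm 1** BO-PP with exact evaluations
>
> **Input:** distinct initial points $x_1,\dots,x_n$, with $n\ge1$
>
> **for** $t=n,n+1,\dots$
> 1. let $D_t=\{(x_i,f(x_i))\}_{i\le t}$ and choose $\tau_t\in(0,1)$;
> 2. for each $i\le t$, choose $x_i'\in[0,1]$ with $0<|x_i'-x_i|\le\tau_t$;
> 3. compute $\hat\mu_t,\hat\sigma_t$ from $Z_t=\{x_i,x_i'\}_{i\le t}$, with labels $\hat y(x_i)=\hat y(x_i')=f(x_i)$;
> 4. evaluate $f$ at a maximizer $x_{t+1}$ of the acquisition function.

We call the closed interval between $x_i$ and $x_i'$ the *pair* of $x_i$. The following assumption is in force whenever Algorithm 1 is used.

**Assumption 1.** In each iteration, the pairs are disjoint.

This holds, for example, if each pseudo-point is closer to its original than to any other observed point.

For UCB and PI, we use only one property of line 4:
$$x_{t+1}\notin Z_t\quad\text{and}\quad\hat\mu_t(x_{t+1})+B_t\hat\sigma_t(x_{t+1})\ge y_t^+,\tag{4}$$
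where $B_t=\beta_{t+1}^{1/2}$ for UCB and $B_t=0$ for PI.

To verify it, take $z\in Z_t\cap(0,1)$ with label $y_t^+$. Some $g\in\mathcal H$ vanishes on $Z_t$ and has $g'(z)\ne0$. By Eq. (3), $\hat\sigma_t(x)$ is therefore at least a positive multiple of $|x-z|$ near $z$. Since $\hat\mu_t$ is differentiable, $\hat\mu_t(x)\ge y_t^+-o(|x-z|)$ on one side of $z$. Hence $\max\mathrm{UCB}>y_t^+$ and $\sup\mathrm{PI}\ge1/2$, which gives Eq. (4). Our negative results also apply to any inexact maximization that satisfies Eq. (4).

## 4 Theoretical Analysis

In this section, we show that Algorithm 1 fails for smooth kernels. The positive constants $c,C$ may depend on $f$, on $k$, and on a constant bound for $\beta_t$ where one is assumed. Unless stated otherwise, they do not depend on $t$ or on the positions of the points.

**Assumption 2.** The objective $f\in C^2[0,1]$ has a unique maximizer $x^*$, with $x^*\in(0,1)$ and $f''(x^*)<0$.

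We call such an $f$ *unimodal* if $f'$ has no other zero. In that case, for some $c_f>0$,
$$c_f|z-x^*|\le|f'(z)|\le C|z-x^*|\quad\text{on }[0,1].\tag{5}$$
Let $\Delta_t$ be the smallest distance between two of the points $x_1,\dots,x_t,x^*$.

**Theorem 1.** *Let $k$ be SE, or Matérn with $\nu\in\{5/2,7/2,\dots\}$, and let Assumption 2 hold. Run Algorithm 1 with PI, or with UCB and bounded $\beta_t$. For SE, it suffices that $\beta_t\le2^t$ for large $t$. Suppose that $x^*$ is never evaluated and that $\tau_t=o(\Delta_t)$.*

*(a) If $f$ is unimodal, then $\inf_TS_T>0$, and hence $R_T=\Omega(T)$.*

*(b) In all cases, $r_t\not\to0$, and hence $R_T\to\infty$.*

The condition on $\tau_t$ involves $x^*$, because a pair could cover the maximizer by luck. Under the prior, the condition can be met without knowing $x^*$.

**Corollary 1.** *Take a kernel and an acquisition function as in Theorem 1, and draw $f$ from the GP prior. There is a threshold $\bar\tau(D_t)>0$ with the following property. If $\tau_t\le\bar\tau(D_t)$ for all $t$, and the placement uses only the history and independent randomness, then conclusions (a) and (b) hold almost surely on the event $x^*\in(0,1)$.*

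For SE, there is a finite-time statement that requires no smallness of $\tau_t$. If $x^*$ lies in no pair, remove all pairs from $[0,1]$ and let $J_t$ be the component that contains $x^*$. We call $J_t$ the *central gap*.

**Theorem 2.** *Let $k$ be SE and let $f$ be unimodal. There is $t_0=t_0(f,k)$ such that, for every $t\ge t_0$ and every configuration of $t$ disjoint pairs that avoid $x^*$,*
$$\hat\mu_t(x)+2^t\hat\sigma_t(x)\le y_t^+\qquad\text{for all }x\in J_t.\tag{6}$$
*Consequently, every iteration $t\ge t_0$ satisfies*
$$\rho_{t+1}\ge\rho_t-\tau_t\tag{7}$$
*for PI, for UCB with $\beta_{t+1}<4^t$, and for EI if the pair of a best observed point has length at least $\exp(-2^t)$.*

The proofs need four lemmas. The first refines the classical fact that convolution with exponential densities diminishes variation [16]. Given alternating signs $\epsilon_j=\pm1$, we call $p_0<\dots<p_m$ a *zigzag* of $V$ if $\epsilon_j(V(p_j)-V(p_{j-1}))>0$ for $1\le j\le m$.

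**Lemma 1.** *Let $V=G*\pi$, where $G$ is bounded and measurable and $\pi$ is a finite convolution of one-sided exponential densities. For every zigzag $(p_j)$ of $V$, there is a zigzag $(p_j')$ of $G$ with the same signs and with $\epsilon_jG(p_j')\ge\epsilon_jV(p_j)$ for all $j$.*

*Proof.* By induction and reflection, we may assume that $\pi$ is a single exponential density on $(0,\infty)$. For $j\ge1$,
$$V(p_j)=\alpha_jV(p_{j-1})+(1-\alpha_j)A_j,$$
where $0<\alpha_j<1$ and $A_j$ is a weighted average of $G$ over $(p_{j-1},p_j)$. The zigzag property gives $\epsilon_jA_j>\epsilon_jV(p_j)$, so a suitable $p_j'$ exists in this interval. Likewise, $V(p_0)$ is an average of $G$ over $(-\infty,p_0)$, which gives $p_0'$. Adding the inequalities for $j-1$ and $j$ shows that $(p_j')$ is a zigzag. $\square$

Lemma 2 is the key step. For polynomial interpolation, it holds with $E=0$ by the zero-counting argument behind the Chebyshev–Markov–Stieltjes inequalities [9]. That argument uses exact reproduction of constants, which our GP lacks. Lemma 1 replaces it, at a cost that involves no mesh ratio or condition number.

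**Lemma 2.** *Fix $x\notin Z$. On either side of $x$, list the points of $Z$ as $z_1,z_2,\dots$ by increasing distance from $x$, and put $W_j=\sum_{i\ge j}w_{z_i}$. Then*
$$(-1)^{j-1}W_j\ge-E.\tag{8}$$
*Hence, if $0=\psi_0\le\psi_1\ge\psi_2\le\psi_3\ge\cdots$, then*
$$\sum_jw_{z_j}\psi_j\ge-E\sum_j|\psi_j-\psi_{j-1}|.$$

*Proof.* Write $Z\cup\{x\}=\{\zeta_1<\dots<\zeta_{N+1}\}$ with $x=\zeta_m$, and put $\epsilon_i=(-1)^{i-m}$. We have $h(x)>0$ and $h=0$ on $Z$. The kernel matrix is invertible, so an arbitrarily small change of the weights makes $\epsilon_ih(\zeta_i)>0$ for all $i$. Both sides of Eq. (8) are continuous in the weights. We may therefore assume these strict inequalities.

Let $G(p)=\Lambda\mathbf 1_{(-\infty,p]}$. This step function takes values $G_0,\dots,G_{N+1}$ on $N+2$ consecutive intervals. Its convolution with $\kappa/\int\kappa$ is
$$V(p)=\int_{-\infty}^ph\Big/\!\int\kappa.$$
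Thus $|V|\le E$, $|V-\Lambda1|\le E$, and $\epsilon_iV'(\zeta_i)>0$.

For $1\le i\le N$, let $p_i$ maximize $\epsilon_iV$ on $[\zeta_i,\zeta_{i+1}]$. This maximum strictly exceeds both endpoint values. Take $p_0$ slightly below $\zeta_1$ and $p_{N+1}$ slightly above $\zeta_{N+1}$. These $N+2$ points form a zigzag of $V$.

A zigzag of $G$ with $N+2$ points must visit each of its $N+2$ intervals. So, for Matérn kernels, Lemma 1 gives
$$\epsilon_iG_i\ge\epsilon_iV(p_i).\tag{9}$$
For SE, the central limit theorem gives convolutions $\pi_n$ of one-sided exponential densities with $G*\pi_n\to V$ pointwise. The same points form a zigzag of $G*\pi_n$ for large $n$, so Eq. (9) follows in the limit.

On the left of $x$, we have $W_j=-G_{m-j}$. On the right, we have $W_j=G_{m+j-1}-\Lambda1$. Substituting into Eq. (9) proves Eq. (8). The last claim follows from $\sum_jw_{z_j}\psi_j=\sum_jW_j(\psi_j-\psi_{j-1})$. $\square$

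The next lemma bounds the error terms.

**Lemma 3.** *Let $x\in[0,1]\setminus Z$.*

*(a) For Matérn kernels, $E\le C\hat\sigma(x)$ and $|\Lambda u|\le C\|u\|_{H^s(0,1)}\hat\sigma(x)$. Suppose also that $3\le j\le s$ and that an interval $I$ contains $x$ and $j$ points of $Z$, two of which are $z,z'$. Then*
$$\hat\sigma(x)\le C|x-z|\,|x-z'|\,|I|^{j-5/2}.\tag{10}$$

*(b) For SE,*
$$\hat\sigma(x)\le\frac{(\sqrt2/\ell)^N}{\sqrt{N!}}\prod_{z\in Z}|x-z|.\tag{11}$$
*Moreover, $E+|\Lambda u|\le CN^5\hat\sigma(x)$ for every polynomial $u$ of degree at most four with $|u|\le1$ on $[0,1]$.*

*Proof.* (a) Extending $u$ to $H^s(\mathbb R)$ and using Eq. (3) bounds $|\Lambda u|$. Apply this to $u=k(\cdot,p)$, whose $H^s(0,1)$ norm is bounded and decays exponentially in $|p|$. Integrating over $p$ bounds $E$.

By Rolle's theorem, each of $h',\dots,h^{(j-1)}$ has a zero in $I$. Hence
$$\sup_I|h''|\le|I|^{j-5/2}\|h^{(j)}\|_{L^2}\le C|I|^{j-5/2}\hat\sigma(x).$$
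Also $\hat\sigma^2(x)=h(x)\le\frac12|x-z||x-z'|\sup_I|h''|$. Together these give Eq. (10).

(b) Since $h$ vanishes on $Z$, we have $h(x)\le\sup|h^{(N)}|\prod_z|x-z|/N!$. Eqs. (1) and (3) then give Eq. (11).

For the second claim, we use the Turán–Nazarov inequality [14]. It states that, for an absolute constant $A$, every $P(p)=\sum_{j=0}^Na_je^{\lambda_jp}$ and all intervals $I'\subset I$ satisfy
$$\sup_I|P|\le e^{|I|\max_j|\mathrm{Re}\,\lambda_j|}\,(A|I|/|I'|)^N\sup_{I'}|P|.$$
The function $h/\kappa$ has this form, with $\lambda_j\in[0,\ell^{-2}]$. Also $|h|\le\hat\sigma(x)$ everywhere. Taking $I'=[-1,1]$ and $I=[-|p|,|p|]$ gives, for $|p|\ge1$,
$$|h(p)|\le C\hat\sigma(x)\,e^{-p^2/(2\ell^2)+2|p|/\ell^2}(A|p|)^N.$$
For a large constant $C'$, this is at most $C\hat\sigma(x)e^{-p^2/(4\ell^2)}$ when $|p|\ge C'N$. Therefore
$$\int(1+|p|)^4|h(p)|\,dp\le CN^5\hat\sigma(x),$$
which bounds $E$. Finally, $u=\kappa*\tilde u$ for a polynomial $\tilde u$ of degree at most four with bounded coefficients, and $\Lambda u=\int\tilde uh$. $\square$

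We now compare the posterior mean with a test function. Let $f$ be unimodal and let $x^*$ lie in no pair. Write $\partial$ for the derivative in the direction away from $x^*$. On each side of $J_t$ that contains a pair, let $z_1$ and $z_2$ be the inner and outer ends of the nearest pair. We call a smooth function $u$ *admissible* if, on each such side,
$$u(z_1)\le y_t^+-\hat y(z_1),\qquad u(z_1)\le u(z_2),\qquad0\le\partial u\le|f'|\ \text{ beyond }z_2.$$
With supremum norms taken over $[0,1]$, put
$$\mathrm{err}(u)=|\Lambda u|+6(\|f\|_\infty+\|u\|_\infty)E.$$

**Lemma 4.** *If $u$ is admissible and $x\in J_t$, then*
$$y_t^+-\hat\mu_t(x)\ge u(x)-\mathrm{err}(u).$$
*If instead $x$ lies strictly inside the pair of a best observed point, and the admissible $u$ vanishes at both ends of that pair, then $y_t^+-\hat\mu_t(x)\le u(x)+\mathrm{err}(u)$.*

*Proof.* Put $\psi=y_t^+-\hat y-u$ on $Z_t$. Then
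$$y_t^+-\hat\mu_t(x)=u(x)-\Lambda u+y_t^+\Lambda1+\sum_zw_z\psi(z).\tag{12}$$

Let $x\in J_t$, and read the values of $\psi$ outward on one side.

- The first value is nonnegative.
- Across a pair, $\hat y$ is constant and $u$ does not decrease, so $\psi$ does not increase.
- The interval between two consecutive pairs lies between their two observed points. So $-\hat y$ increases across it by at least the integral of $|f'|$ over it, and $\psi$ does not decrease.

This is the pattern required in Lemma 2. The total variation on each side is at most $2\|f\|_\infty+3\|u\|_\infty$. Eq. (12) now gives the first claim.

For the second claim, note that the pair of a best point is adjacent to $J_t$. Reading outward from $x$ inside this pair, the first value of $\psi$ is zero on each side. The following steps are alternately nondecreasing and nonincreasing. Thus Lemma 2 applies to $-\psi$, with the same bound on the variation. $\square$

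The idea of the main proofs is as follows. The pseudo-points flatten the posterior mean at the ends of the central gap, and Lemma 4 makes it fall quadratically into the gap. For $\nu>2$, the exploration bonus grows only quadratically there, and its coefficient becomes too small to compensate.

Let $a=a_t$ and $b=b_t$ be the nearest observed points on the left and right of $x^*$, with pseudo-points $a'$ and $b'$. Define
$$q_a(z)=(z-a)(z-a'),\qquad q_b(z)=(z-b)(z-b'),\qquad Q=q_aq_b.$$
If one side has no observed point, its factor is replaced by $1$. All three functions are positive on $J_t$.

**Proof of Theorem 2.** Beyond the pair of $a$, we have $0\le q_a\le|z-x^*|^2$ and $0\le\partial q_a\le2|z-x^*|$. In the same region, $0\le q_b\le1$ and $0\le\partial q_b\le2$. Thus $0\le\partial Q\le4|z-x^*|$, and the same holds beyond the pair of $b$. So $u=c_fQ/4$ is admissible.

Eq. (11) with $N=2t$ gives
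$$\hat\sigma_t(x)\le\frac{(2/\ell^2)^t}{t!}\,|Q(x)|.\tag{13}$$
By Lemma 3(b), both $\mathrm{err}(u)$ and $2^t\hat\sigma_t(x)$ are at most $c_f|Q(x)|/8$ once $t\ge t_0(f,k)$. Lemma 4 then yields
$$y_t^+-\hat\mu_t\ge c_fQ/8\ \text{ on }J_t,\qquad\hat\mu_t-y_t^+\ge c_f|Q|/8\ \text{ on the pair of a best point}.\tag{14}$$
This proves Eq. (6). By Eq. (4), neither PI nor UCB selects a point of $J_t$.

For EI, Eq. (6) gives $\mathrm{EI}\le\exp(-4^t/2)$ on $J_t$. Let the pair of a best point have length $\tau\ge\exp(-2^t)$. At its midpoint, Eq. (14) gives
$$\mathrm{EI}\ge\hat\mu_t-y_t^+\ge c_f(\tau/2)^4/8.$$
After increasing $t_0$, this exceeds $\exp(-4^t/2)$. So EI also avoids $J_t$.

The central gap contains every point of $[0,1]$ at distance less than $\rho_t-\tau_t$ from $x^*$. This proves Eq. (7) when $x^*$ lies in no pair. Otherwise $\rho_t\le\tau_t$, and Eq. (7) is trivial. $\square$

**Proof of Theorem 1.** Put $\theta_t=\sup_{j\ge t}\tau_j/\Delta_j$, which tends to zero. We consider only $t$ with $\theta_t\le1/4$, so $x^*$ lies in no pair. Call iteration $t$ a *jump* if $x_{t+1}\in J_t$, and a *creep* if $x_{t+1}$ lies in a pair. No other iteration changes $a_t$ or $b_t$.

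*Step 1: creeps cannot reach $x^*$.* A creep at time $j$ moves $a_j$ or $b_j$ by at most $\tau_j$. It also forces $\Delta_{j+1}\le\tau_j$. Hence all creeps from time $t$ on move these two points by a total of at most
$$\sum_{i\ge1}\theta_t^i\Delta_t\le2\theta_t\Delta_t\le\Delta_t/2.\tag{15}$$
So $a_t\to x^*$ requires infinitely many jumps that land to the left of $x^*$, and similarly for $b_t$. For SE, Theorem 2 excludes all late jumps, which proves (a).

*Step 2: two obstacles to a jump for Matérn kernels.* Let $f$ be unimodal and $s\ge3$. Put $L=L_t=b_t-a_t$, where a missing $a_t$ or $b_t$ is read as $0$ or $1$. Every pair has length at most $L/4$.

**Claim A.** *There is $\eta>0$ such that no jump goes to $x$ if some interval of length at most $\eta L$ contains $x$, the pair of $a$, and $s$ points of $Z_t$.*

Fix a smooth $\chi$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. The function
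$$u(z)=\tfrac12c_f\,q_a(z)\,\chi\big((z-a)/L\big)$$
is admissible and bounded by $C$. Scaling gives $\|u\|_{H^s(0,1)}\le CL^{5/2-s}$. For $\eta\le1/3$, Lemma 4 and Lemma 3(a) with $j=s$ give
$$y_t^+-\hat\mu_t(x)-B_t\hat\sigma_t(x)\ge\tfrac12c_fq_a(x)-CL^{5/2-s}\hat\sigma_t(x)\ge q_a(x)\big(\tfrac12c_f-C\eta^{s-5/2}\big).$$
This is positive for small $\eta$, so $x$ violates Eq. (4).

**Claim B.** *For every $\gamma>0$, there is $L_\gamma>0$ such that no jump occurs if both $a$ and $b$ exist, $L\le L_\gamma$, and $|f(a)-f(b)|\ge\gamma L^2$.*

By symmetry, let $f(a)>f(b)$. Eq. (5) then gives $x^*-a\le C(b-x^*)$. Hence $0\le\partial q_a\le C|z-x^*|$ beyond both nearest pairs. Moreover, $q_a$ increases across the pair of $b$ and is at most $2L^2$ at its inner end. So $u=c_\gamma q_a$ is admissible for a small $c_\gamma>0$. Lemma 4 and Lemma 3(a) with $j=3$ give
$$y_t^+-\hat\mu_t-B_t\hat\sigma_t\ge q_a\,(c_\gamma-CL^{1/2})\quad\text{on }J_t.$$
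This is positive for small $L$, which proves the claim.

*Step 3: proof of (a) for Matérn kernels.* Suppose that $\rho_t\to0$. By symmetry, assume $a_t\to x^*$. By Step 1, infinitely many jumps land in $(a_t,x^*)$. If the nonincreasing sequence $L_t$ had a positive limit, Claim A would exclude all late jumps of this kind. So $L_t\to0$.

Next, we show that
$$|f(a_t)-f(b_t)|=o(L_t^2).\tag{16}$$
Otherwise, for some $\gamma>0$, the left side is at least $2\gamma L_t^2$ at arbitrarily late times $t$. From such a time until the next jump, Eqs. (5) and (15) keep the difference above $(2\gamma-C\theta_t)L_t^2\ge\gamma L_t^2$. By Claim B, the next jump never occurs, a contradiction.

Taylor's formula gives
$$f(a_t)-f(b_t)=\tfrac12|f''(x^*)|\,L_t\,(a_t+b_t-2x^*)+o(L_t^2).$$
So Eq. (16) implies $a_t+b_t-2x^*=o(L_t)$, and thus $x^*-a_t\sim L_t/2$. Each iteration changes at most one of $a_t$ and $b_t$. Therefore $a_{t+1}-a_t=o(L_t)$, and
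$$(x^*-a_{t+1})/(x^*-a_t)\to1.$$
It follows that one interval of length $o(L_t)$ contains $a_{t+1}$, the pair of $a_t$, and the last $s$ distinct values of $a_j$ with $j\le t$. Claim A again excludes all late jumps into $(a_t,x^*)$. This contradiction proves (a). The argument used Eq. (4) only for large $t$.

*Step 4: proof of (b).* Suppose that $r_t\to0$, so $x_t\to x^*$. Constants in this step may depend on the run, but not on $t$.

Choose a closed interval $U$ around $x^*$ on which $f''<0$. Extend $f|_U$ by quadratics to a unimodal function $\tilde f$. Only a finite set $F$ of observed points lies outside $U$. Choose a smooth function $g$ that vanishes near $U$ and equals the constant $f(x_i)-\tilde f(x_i)$ near each $x_i\in F$.

Let $\tilde\mu_t$ be the posterior mean for the same pairs, labeled by $\tilde f$. For large $t$, both objectives have the same best observed value, and
$$\hat\mu_t(x)-\tilde\mu_t(x)=\sum_zw_zg(z).\tag{17}$$

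For Matérn kernels and $x\in U$, this equals $-\Lambda g=O(\hat\sigma_t(x))$. So for large $t$, the run satisfies Eq. (4) for $\tilde f$ with a larger bounded $B_t$. This contradicts Step 3.

For SE, let $Z'$ consist of the ends of the pairs of $F$, and put $\omega(z)=\prod_{z'\in Z_t\setminus Z'}(z-z')$. Let $P$ be the polynomial of degree less than $2|F|$ that interpolates $g/(\kappa\omega)$ on $Z'$. Near $F$, this function and its derivative are bounded by $C^N$, where $N=2t$. Written in terms of values and first divided differences, the interpolation problem tends to the nonsingular Hermite problem on $F$. Hence the coefficients of $P$ are bounded by $C^N$.

The function $\tilde g=\kappa\omega P$ agrees with $g$ on $Z_t$. The orthonormal system in Section 2.1 gives $\|\tilde g\|\le C^N\sqrt{N!}$. By Eqs. (3), (11) and (17), for $x\in U$,
$$|\hat\mu_t(x)-\tilde\mu_t(x)|\le|\tilde g(x)|+|\Lambda\tilde g|\le C^N\prod_{z\in Z_t}|x-z|.$$
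Take $x=x_{t+1}$. For any $\varepsilon>0$ and large $t$, all but a bounded number of the factors are below $\varepsilon$. So the right side is $o(|Q(x_{t+1})|)$. Eqs. (13) and (14), applied to $\tilde f$, now exclude all late jumps. This contradicts Step 1. $\square$

**Proof of Corollary 1.** The sample paths are $C^2$, and the maximizer is almost surely unique [10, Lemma 2.6]. Bulinskaya's lemma [1, Proposition 1.20] states that a process with $C^1$ paths and uniformly bounded marginal densities almost surely has no double zero. Applied to $f'$, it gives Assumption 2 on the event $x^*\in(0,1)$.

Given $D_t$, each $f'(x_i)$ is a nondegenerate Gaussian variable. So an interior maximizer is almost surely never evaluated. We can therefore choose $\varepsilon_t=\varepsilon(D_t)\in(0,1)$, smaller than all distances between observed points, such that
$$\Pr\big(x^*\in(0,1),\ \rho_t<\varepsilon_t\mid D_t\big)\le2^{-t}.$$
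Set $\bar\tau(D_t)=\varepsilon_t/(3t)$, which ensures Assumption 1. By the Borel–Cantelli lemma, $\tau_t\le\Delta_t/(3t)$ for all large $t$, almost surely on the event $x^*\in(0,1)$. Theorem 1 applies. $\square$

We now compare these results with the known guarantee. For $f\in\mathcal H$ and constant $\beta_t\ge\|f\|^2$, UCB without pseudo-points has $R_T=O(1)$ for all our kernels [7]. Under the conditions of Theorem 1, this guarantee is lost on every objective with a unique nondegenerate interior maximizer. The regret is linear even for $f=k(\cdot,x^*)$.

Theorem 2 also applies to the schedule $\tau_t=\tau_0/t$ and the logarithmic $\beta_t$ of [15], provided that pairs are shortened when needed to keep them disjoint. For a sufficiently large initial design of size $n$,
$$\rho_T\ge\rho_n-\tau_0\ln T.$$
Halving the initial distance to $x^*$ then takes at least $\exp(\rho_n/(2\tau_0))$ evaluations. This lower bound grows as the copies become more accurate.

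These results do not contradict the experiments of [15], whose GP has $\sigma^2>0$. For that model, with its own weights $w$, we have $\hat\sigma^2(x)=\|h\|^2+\sigma^2\|w\|_2^2$. For $f\in\mathcal H$ and exact values, the Cauchy–Schwarz inequality then gives, as in [2],
$$|\hat\mu_t-f|\le\big(\|f\|+\|f'\|_\infty\tau_t\sqrt t/\sigma\big)\hat\sigma_t.$$
So the confidence bound survives when $\tau_t\sqrt t/\sigma$ is bounded. No choice of distance achieves this at $\sigma=0$.

## 5 Restoring Convergence

In this section, $k$ is Matérn with $\nu=s-1/2\ge3/2$. We run Algorithm 1 with UCB, but give each observed point $s-1$ distinct pseudo-points within distance $\tau_t$. For $\nu=3/2$, the algorithm is unchanged. For $\nu=5/2$, it uses two copies instead of one.

**Theorem 3.** *There are thresholds $\bar\tau_t>0$, depending only on $k$, $D_t$ and $\beta_{t+1}$, such that the following statements hold whenever $\tau_t\le\bar\tau_t$ for all $t$.*

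*(a) If $\beta_t$ is a positive constant and $f$ is unimodal, then $r_t\to0$.*

*(b) If $\beta_t\uparrow\infty$ and $\beta_t=o(t^2)$, then $R_T=o(T)$ for every continuous $f$.*

*(c) Let $\nu=3/2$, and let $f\in\mathcal H$ have no maximizer at $0$ or $1$. There is a constant $C_k$, depending only on $k$, such that every constant $\beta_t\ge C_k\|f\|^2$ gives $R_T=O(1)$.*

We first describe the limiting model. Let $\mu^0_t$ and $\sigma^0_t$ be the posterior mean and standard deviation given the observed values and zero derivatives of orders $1,\dots,s-1$ at every observed point. Let $\delta(x)$ be the distance from $x$ to the nearest observed point.

Between consecutive observed points $a<b$, with $L=b-a$, define
$$H(x)=f(a)+\big(f(b)-f(a)\big)\frac{\int_0^{(x-a)/L}(v-v^2)^{s-1}dv}{\int_0^1(v-v^2)^{s-1}dv}.$$
Extend $H$ by constants to $[0,1]$, and cut it off smoothly outside $[0,1]$. On $[a,b]$, the value $H(x)$ is a convex combination of $f(a)$ and $f(b)$. The farther endpoint has weight at most $\min\{1/2,\,C(\delta(x)/L)^s\}$.

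**Lemma 5.** *For fixed $D_t$, we have $\hat\mu_t\to\mu_t^0$ and $\hat\sigma_t\to\sigma_t^0$ as $\tau_t\to0$, uniformly in $x$ and in the placement. Moreover, on $[0,1]$,*
$$c\,\delta^\nu\le\sigma_t^0\le C\delta^\nu,\qquad|\mu_t^0-H|\le C\|f\|_\infty\delta^{3/2},$$
*with constants that depend only on $k$.*

*Proof.* The $s$ equal labels of a group prescribe the divided differences $(f(x_i),0,\dots,0)$. The map $z\mapsto k(\cdot,z)$ is $C^{s-1}$ into $\mathcal H$. So the representers of these divided differences converge to those of the derivatives at $x_i$, up to factorials. The limits are linearly independent, and the first claim follows.

Let $\mathcal H_0\subset\mathcal H$ consist of the functions whose derivatives of orders $0,\dots,s-1$ vanish at all observed points. Then $\mu_t^0\perp\mathcal H_0$ and
$$\sigma_t^0(x)=\max\{g(x):g\in\mathcal H_0,\ \|g\|\le1\}.$$
Taylor's formula gives the upper bound on $\sigma_t^0$. A smooth bump of radius $\delta(x)$ centered at $x$ gives the lower bound.

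Let $e=(H-\mu_t^0)\mathbf 1_{(a,b)}$, which belongs to $\mathcal H_0$. By Eq. (2), $\|e\|^2=\langle H,e\rangle$. The term of order $s$ vanishes after integration by parts, since $H$ has degree at most $2s-1$ on $(a,b)$. For $j<s$,
$$\|H^{(j)}\|_{L^2(a,b)}\le C\|f\|_\infty L^{1/2-j},\qquad\|e^{(j)}\|_{L^2}\le CL^{s-j}\|e\|.$$
Hence $\|e\|\le C\|f\|_\infty L^{5/2-s}$. Since $\delta\le L\le1$, we obtain $|e|\le\|e\|\sigma_t^0\le C\|f\|_\infty\delta^{3/2}$.

On each half-line outside the observed points, $H$ has $H^s$ norm at most $C\|f\|_\infty$. The corresponding $e$ therefore has $\|e\|\le C\|f\|_\infty$, and the same estimate follows. $\square$

**Proof of Theorem 3.** By Lemma 5, choose $\bar\tau_t$ so that UCB differs from $\mu_t^0+\beta_{t+1}^{1/2}\sigma_t^0$ by at most $2^{-t}$ on $[0,1]$. Let $M_t$ be the maximum of the latter function.

Put $\delta_t=\min_{i\le t}|x_{t+1}-x_i|$. At most $1+1/\varepsilon$ of these numbers exceed $\varepsilon$, so $\sum_t\delta_t^{3/2}<\infty$. This is the usual packing argument [3].

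Let $\omega_f$ be the modulus of continuity of $f$. Since $\omega_f(L)\le(1+L/\delta)\omega_f(\delta)$, the bound on the weights gives $|H-f|\le C\omega_f(\delta)$. Thus $|\mu_t^0-f|\le\varpi(\delta)$, where
$$\varpi(\delta)=C\omega_f(\delta)+C\|f\|_\infty\delta^{3/2}.$$
The choice of $x_{t+1}$ now implies
$$f(x_{t+1})\ge M_t-2^{1-t}-\varpi(\delta_t)-C\beta_{t+1}^{1/2}\delta_t^\nu.\tag{18}$$

(a) Since $M_t\ge y_t^+$, Eq. (18) gives $f(x_{t+1})\ge y_t^+-o(1)$. It remains to show that $\rho_t\to0$. Suppose instead that $\rho_t\ge\rho>0$ for all $t$.

Let $a$ be a best observed point. By unimodality, the interval of length $\rho$ from $a$ toward $x^*$ contains no other observed point. On this interval, $\mu_t^0$ is uniformly bounded and solves $\sum_j(-1)^jc_jg^{(2j)}=0$. The solution space is finite-dimensional, so the $s$-th derivative of $\mu_t^0$ is bounded there by some $C_\rho$. For $x$ in the half of this interval nearer to $a$,
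$$\mu_t^0(x)\ge y_t^+-C_\rho|x-a|^s,\qquad\sigma_t^0(x)\ge c|x-a|^{s-1/2}.$$
The bonus dominates near $a$. Hence $M_t\ge y_t^++\eta$ for a fixed $\eta>0$. By Eq. (18), every late iteration improves the best value by at least $\eta/2$, which is impossible.

(b) Evaluating at $x^*$ gives
$$M_t\ge f(x^*)-\varpi(\rho_t)+c\beta_{t+1}^{1/2}\rho_t^\nu\ge f(x^*)-o(1),$$
because $\varpi(0+)=0$ and $\beta_t\to\infty$. Summing Eq. (18) yields $R_T\le o(T)+C\beta_T^{1/2}=o(T)$.

(c) Put $r=f(x^*)-f$. The derivative $f'$ is $1/2$-Hölder with constant $C\|f\|$, and $f'(x^*)=0$. So $r(z)\le C\|f\||z-x^*|^{3/2}$. The bound on the weights gives
$$f(x^*)-H(x^*)\le C\|f\|\big(\rho_t^{3/2}+(\rho_t/L)^2L^{3/2}\big)\le C\|f\|\rho_t^{3/2}.$$
Here $C$ depends only on $k$, and the second term is absent if all observed points lie on one side of $x^*$. By Lemma 5, $M_t\ge f(x^*)$ when $C_k$ is large enough.

It follows that $f(x^*)-H(x_{t+1})\le\varepsilon_t$, where $\varepsilon_t=C\delta_t^{3/2}+2^{1-t}$ is summable. The observed point $a$ nearest to $x_{t+1}$ has weight at least $1/2$, so $r(a)\le2\varepsilon_t$.

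Since $r(0)$ and $r(1)$ are positive, $a$ stays away from the endpoints for large $t$. Then $2a-x_{t+1}\in[0,1]$, and
$$r(x_{t+1})\le r(x_{t+1})+r(2a-x_{t+1})\le2r(a)+C\delta_t^{3/2}\le C\varepsilon_t.$$
Summing over $t$ proves (c). $\square$

Theorems 1(a) and 3(a) concern the same objectives and the same constant $\beta_t$. Together they show that, among our kernels, UCB with one close pseudo-point per observation converges on unimodal objectives exactly when $\nu=3/2$.

## 6 Conclusion

With exact evaluations, an accurate copy still carries a wrong slope. For SE and for half-integer Matérn kernels with $\nu\ge5/2$, one close copy per observation closes the gap that contains the maximizer of a unimodal objective. With $\nu-1/2$ copies, the Matérn posterior mean becomes flatter than the exploration bonus at each observation, and convergence returns.

Our analysis is one-dimensional and uses fixed hyper-parameters. The negative results also need disjoint pairs. For Matérn kernels, they do not cover EI or unbounded $\beta_t$. Whether the failure persists without these restrictions remains open.
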